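\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\CBF}{\mathcal{CBF}}
\newcommand{\UI}{\mathrm{UI}}
\newcommand{\GPFP}{\mathrm{GPFP}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{{\bf Free infinite divisibility via Stieltjes weights:\\ a short proof of a theorem of Morishita and Ueda}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ have a density proportional to $x^{-1}\sqrt{(b-x)(x-a)}\sum_{k=1}^N\alpha_kx^{-l_k}$ on $(a,b)$, where $0<a<b$, $\alpha_k>0$ and $0\le l_1<\dots<l_N$. Morishita and Ueda showed that if $r\ge1$ and $l_N-l_1\le1$, then the law of $X^r$ is in the class UI, and so is freely infinitely divisible. We give a short proof which needs only $r\ge 1$ and $l_N-l_1\le r$. The density of $X^r$ is a free Poisson density times a product of Stieltjes functions, and each factor merely composes the inverse Cauchy transform with a univalent map. The proof uses no contours, boundary values or winding numbers.
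\end{abstract}

\section{Introduction}

In classical probability, the infinite divisibility of a power $X^r$ is seldom visible from its characteristic function. One usually places the density in a class with good closure properties instead. The standard example is the class of hyperbolically completely monotone densities \cite{B92}. Its members are infinitely divisible, and the class survives both the map $X\mapsto X^r$ for $|r|\ge1$ and the reweighting of a density by $(x+c)^{-\gamma}$ with $c,\gamma>0$.

In free probability, two useful classes of freely infinitely divisible (FID) laws are the free regular laws (see \cite{AHS13}) and the class UI of Arizmendi and Hasebe \cite{AH13}. Hasebe \cite{Has16} proved that if $X$ is a free Poisson variable with no atom at $0$, then the law of $X^r$ lies in both classes for $r\le0$ and for $r\ge1$. Morishita and Ueda \cite{MU18} went on to the {\it generalized power distributions with free Poisson term},
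\begin{equation}\label{GPFP}
\GPFP(a,b,N,\alpha,l):=\frac{\sqrt{(b-x)(x-a)}}{x}\sum_{k=1}^N\frac{\alpha_k}{x^{l_k}}\,1_{(a,b)}(x)\,dx .
\end{equation}
Here and below $0<a<b$, $l_1<\dots<l_N$, and the numbers $\alpha_k>0$ make the total mass one. Their main theorem \cite[Theorem 4.1]{MU18} says that if $X$ has this law and all $l_k$ lie in $[t,t+1]$ for some $t\ge0$, then the law of $X^r$ is in UI for every $r\ge1$.

Their proof, the only one we know of, develops the method of \cite{Has14,Has16}. The Cauchy transform is continued through the support into a sector, and the argument principle is applied to a contour with eight pieces. This requires six conditions on the continuation and its boundary behaviour, one of which rests on the endpoint asymptotics of \cite{Has14}. The extreme parameter values are then reached by weak approximation.

We derive the theorem from a closure property instead: a subclass of UI which contains the free Poisson laws of rate greater than one is stable under reweighting by Stieltjes functions (Theorem \ref{weight}). The proof of this comes down to one partial fraction identity. The theorem of Morishita and Ueda then follows by factoring the density of $X^r$, for all parameter values at once, and the interval $[t,t+1]$ can be enlarged to $[t,t+r]$ (Theorem \ref{main}). Beyond elementary complex analysis, the proof takes two textbook facts for granted: the integral representation of Stieltjes functions and the inverse Cauchy transform of the free Poisson law.

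Several ingredients have a history. Lemma \ref{ando} goes back to Ando's work on operator monotone functions \cite{A88}. The first half of the proof of Lemma \ref{R} is the argument behind the inclusion of UI in FID \cite{AH13,BH13}. Kuznetsov \cite{K18} describes free regular laws through complete Bernstein functions, and weights consisting of a single Cauchy kernel define the kernel families of Bryc \cite{B09}. We have not seen Theorem \ref{weight} in the literature.

Section 2 collects the tools, Section 3 proves the closure property, and Section 4 applies it to \eqref{GPFP}.

\section{Preliminaries}

\subsection{Notation}
\begin{itemize}
\item $\C^+$ and $\C^-$ are the open upper and lower half planes, and $\Pi:=\C\setminus(-\infty,0]$.
\item A function on $(0,\infty)$ is identified with its analytic extension to $\Pi$, when there is one.
\item $X\sim\mu$ says that $X$ has law $\mu$. We use the same symbol for classes of laws.
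\end{itemize}

\subsection{Analytic tools: Stieltjes and complete Bernstein functions}

Let $f$ be analytic on $\Pi$ and positive on $(0,\infty)$. We call $f$ a {\it Stieltjes function} ($f\in\St$) if $\im f\le0$ on $\C^+$, and a {\it complete Bernstein function} ($f\in\CBF$) if $\im f\ge0$ on $\C^+$. For nonconstant $f$ these inequalities are strict by the open mapping theorem. Hence all these functions map $\Pi$ into $\Pi$.

The following facts are immediate from the definition. We have $f\in\St$ if and only if $1/f\in\CBF$. Both classes are closed under positive linear combinations and under $(f,g)\mapsto\sqrt f\sqrt g$. The class $\CBF$ is closed under composition and contains $x^\gamma$ for $0\le\gamma\le1$. Its members are nondecreasing on $(0,\infty)$, since $f'(x)=\lim_{\varepsilon\downarrow0}\im f(x+i\varepsilon)/\varepsilon$.

The classical representation theorem \cite[Theorems 6.2 and 7.3]{SSV12} states that $\St$ consists of the nonzero functions
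\begin{equation}\label{rep}
W(x)=\kappa+\int_{[0,\infty)}\frac{\rho(dc)}{x+c},\qquad \kappa\ge0,\quad \rho\ge0,\quad\int\frac{\rho(dc)}{1+c}<\infty,
\end{equation}
and that $\CBF=\{xW(x):W\in\St\}$. We record two standard consequences.

\begin{lemma}\label{basic}
(1) If $f\in\CBF$ is nonconstant and $u>0$, then $\dfrac{f(x)-f(u)}{x-u}\in\St$.

(2) A finite positive pointwise limit on $(0,\infty)$ of functions in $\CBF$ is in $\CBF$. So is the integral of a measurable family in $\CBF$ against a nonzero positive measure, if it is finite at one point $u>0$.
\end{lemma}
\begin{proof}
Write $f(x)=xW(x)$ with $W$ as in \eqref{rep}. The quotient in (1) equals $\kappa+\int\frac{c}{u+c}\frac{\rho(dc)}{x+c}$. The representation also gives $|f|\le Cf(u)$ on each compact $K\subset\Pi$, with $C$ depending only on $K$ and $u$. So (2) follows from Vitali's theorem and dominated convergence.
\end{proof}

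\begin{lemma}[cf.\ \cite{A88}]\label{ando}
Let $\beta\in\CBF$, and let $\omega$ be the inverse of the increasing bijection $\Psi(\xi):=\xi\beta(\xi)$ of $(0,\infty)$. Then $\omega\in\CBF$, and $\omega$ is injective on $\Pi$.
\end{lemma}
\begin{proof}
Since $1/\beta\in\St$, the function $h(\xi):=\xi/\beta(\xi)$ is in $\CBF$. Hence so are $\omega_0:=1$ and $\omega_{n+1}(w):=\sqrt{w}\sqrt{h(\omega_n(w))}$. For fixed $w>0$, the map
\[
\xi\mapsto\sqrt{w\,h(\xi)}=\xi\sqrt{w/\Psi(\xi)},\qquad \xi>0,
\]
is continuous and nondecreasing. It fixes $\omega(w)$, increases all smaller points and decreases all larger ones. Thus $\omega_n(w)\to\omega(w)$, and $\omega\in\CBF$ by Lemma \ref{basic} (2). The identity $\Psi(\omega(w))=w$ persists on $\Pi$, so $\omega$ is injective.
\end{proof}

\subsection{The class UI}

The Cauchy transform $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$, $z\in\C^+$, of a probability measure $\mu$ has a right inverse $G_\mu^{-1}$ on a small triangle in $\C^-$ with vertex $0$, see \cite{BV93}.

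\begin{definition}[\cite{AH13,BH13}]
We write $\mu\in\UI$ if $G_\mu^{-1}$ extends to an injective analytic function on $\C^-$.
\end{definition}

Every law in UI is FID \cite[Proposition 5.2]{AH13}.

\begin{example}
For $p>1$ and $\theta>0$, the free Poisson law ${\bf fp}(p,\theta)$ has the density
\begin{equation}\label{fp}
\frac{\sqrt{(B-x)(x-A)}}{2\pi\theta x}\,1_{(A,B)}(x),\qquad A=\theta(\sqrt p-1)^2,\quad B=\theta(\sqrt p+1)^2 .
\end{equation}
Every pair $0<A<B$ arises in this way. The inverse Cauchy transform is (see \cite[Lecture 12]{NS06})
\begin{equation}\label{fpinv}
G^{-1}_{{\bf fp}(p,\theta)}(w)=\frac1w+\frac{p\theta}{1-\theta w}.
\end{equation}
It is injective on $\C^-$. Indeed, equal values at $w_1\ne w_2$ would force $(1/w_1-\theta)(1/w_2-\theta)=p\theta^2$, but a product of two points of $\C^+$ is never positive.
\end{example}

\section{UI property under Stieltjes weights}

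In this section $\mu$ is a probability measure with compact support in $(0,\infty)$. It is convenient to change signs and work with
\[
T_\mu(y):=\int\frac{\mu(dx)}{x+y},\qquad y\in\Pi\cup\{0\}.
\]
This is a nonconstant Stieltjes function, and $G_\mu(z)=-T_\mu(-z)$.

\begin{definition}\label{UI0}
We write $\mu\in\UI_0$ if there is an analytic function $Y$ on $\Pi$ which is injective on $\C^+$, tends to $0$ at $+\infty$, and satisfies
\begin{equation}\label{inv}
Y(T_\mu(y))=y,\qquad y>0.
\end{equation}
\end{definition}

The identity \eqref{inv} extends to $y\in\Pi$ by analyticity and to $y=0$ by continuity. In particular $-Y(-G_\mu(z))=z$ on $\C^+$. So $w\mapsto-Y(-w)$ is an injective continuation of $G_\mu^{-1}$ to $\C^-$, and $\UI_0\subset\UI$. By \eqref{fpinv}, the laws \eqref{fp} are in $\UI_0$, with $Y(\xi)=1/\xi-p\theta/(1+\theta\xi)$.

\begin{lemma}\label{R}
If $\mu\in\UI_0$, then $R(\xi):=1/\xi-Y(\xi)$ is a Stieltjes function.
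\end{lemma}
\begin{proof}
Let $\xi\in\C^+$ and $y:=Y(\xi)$. If $\im y\ge0$, then clearly $\im R(\xi)\le0$. If $\im y<0$, then $T_\mu(y)\in\C^+$ and $Y(T_\mu(y))=Y(\xi)$, so $\xi=T_\mu(y)$ by injectivity. The Cauchy--Schwarz inequality gives
\[
|\xi|^2\le\int\frac{\mu(dx)}{|x+y|^2}=\frac{\im\xi}{-\im y},
\]
which again means $\im R(\xi)\le0$.

By \eqref{inv}, $R$ is real on a subinterval of $(0,\infty)$, hence on all of it. It is nonincreasing there because $\im R\le0$ on $\C^+$, and it tends to $0$ at $+\infty$. It is analytic and not identically zero, since $R(T_\mu(0))=1/T_\mu(0)$. Therefore $R>0$ on $(0,\infty)$.
\end{proof}

\begin{theorem}\label{weight}
Let $\mu\in\UI_0$, and let $W\in\St$ satisfy $\int W\,d\mu=1$. Then $\nu(dx):=W(x)\mu(dx)$ is in $\UI_0$.
\end{theorem}
\begin{proof}
For $c\ge0$ put $\xi_c:=T_\mu(c)>0$ and
\[
g_c(\xi):=\xi\,(c+R(\xi))=1+\xi\,(c-Y(\xi)).
\]
By Lemma \ref{R}, $g_c\in\CBF$. By \eqref{inv}, $g_c$ is nonconstant and $g_c(\xi_c)=1$. Taking the reciprocal in Lemma \ref{basic} (1), we find that
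\[
\beta_c(\xi):=\frac{\xi-\xi_c}{g_c(\xi)-g_c(\xi_c)}=\frac{\xi-\xi_c}{\xi\,(c-Y(\xi))}
\]
is in $\CBF$. It depends continuously on $c$. For $y>0$ and $\xi=T_\mu(y)$, partial fractions give
\begin{equation}\label{key}
\int\frac{\mu(dx)}{(x+c)(x+y)}=\frac{\xi-\xi_c}{c-y}=\xi\beta_c(\xi),
\end{equation}
the case $y=c$ being understood by continuity. Write $W$ as in \eqref{rep} and integrate \eqref{key} against $\rho(dc)$. This yields
\begin{equation}\label{sub}
T_\nu(y)=\xi\beta(\xi),\qquad\text{where}\quad \xi=T_\mu(y),\quad \beta:=\kappa+\int\beta_c\,\rho(dc).
\end{equation}
The left side is finite, so $\beta\in\CBF$ by Lemma \ref{basic} (2).

Let $\omega$ be the inverse of $\xi\beta(\xi)$. By Lemma \ref{ando}, $\omega$ is an injective analytic self-map of $\Pi$ which preserves $\C^+$, and $\omega(w)\to+\infty$ as $w\to+\infty$. Equation \eqref{sub} says that $\omega(T_\nu(y))=T_\mu(y)$ for $y>0$. Hence $Y\circ\omega$ satisfies Definition \ref{UI0} for $\nu$.
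\end{proof}

\section{Free infinite divisibility for powers of GPFP variables}

\begin{theorem}\label{main}
Let $X\sim\GPFP(a,b,N,\alpha,l)$ and $r\ge1$. If $l_1\ge0$ and $l_N-l_1\le r$, then $X^r\sim\UI_0$. In particular, if all $l_k$ lie in $[t,t+1]$ for some $t\ge0$, then $X^r\sim\UI$ for every $r\ge1$.
\end{theorem}
\begin{proof}
Put $s:=1/r$, $A:=a^r$, $B:=b^r$, and take a positive integer $n\ge sl_1$. The density of $X^r$ on $(A,B)$ is
\[
\frac{s\sqrt{(B^s-x^s)(x^s-A^s)}}{x}\sum_{k=1}^N\alpha_kx^{-sl_k}
=\frac{s\sqrt{(B-x)(x-A)}}{x}\;W_1(x)\,W_2(x)\,W_3(x)^n,
\]
where
\[
W_1(x):=\sqrt{\frac{x^s-A^s}{x-A}}\sqrt{\frac{x^s-B^s}{x-B}},\quad
W_2(x):=\sum_{k=1}^N\alpha_kx^{-s(l_k-l_1)},\quad
W_3(x):=x^{-sl_1/n}.
\]
Lemma \ref{basic} (1), applied to $x^s$, shows that $W_1\in\St$. Also $W_2,W_3\in\St$, because all their exponents lie in $[-1,0]$. Start from the free Poisson law \eqref{fp} on $(A,B)$, which is in $\UI_0$. Multiply it by these $n+2$ factors one at a time, normalizing at each step. By Theorem \ref{weight} we stay in $\UI_0$, and we end at the law of $X^r$.
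\end{proof}

The negative powers of \cite[Corollary 4.2]{MU18} follow at once.

\begin{corollary}\label{neg}
Let $X\sim\GPFP(a,b,N,\alpha,l)$ and $r\le-1$. If $l_N\le1$ and $l_N-l_1\le|r|$, then $X^r\sim\UI_0$. In particular, if all $l_k$ lie in $[0,1]$, then $X^r\sim\UI$ whenever $|r|\ge1$.
\end{corollary}
\begin{proof}
A change of variables shows that $X^{-1}$ has a GPFP law on $(1/b,1/a)$, with coefficients $\sqrt{ab}\,\alpha_k$ and exponents $1-l_k\ge0$. Apply Theorem \ref{main} to $(X^{-1})^{|r|}$.
\end{proof}

\begin{remark}
Laws in $\UI_0$, and so the laws of $X^r$ above, are also free regular. Represent the function $R$ of Lemma \ref{R} as in \eqref{rep}. Then $\kappa=R(+\infty)=0$ and $\rho(\{0\})=\lim_{\xi\downarrow0}\xi R(\xi)=\lim_{y\to\infty}(1-yT_\mu(y))=0$. The free cumulant transform is therefore
\[
zG_\mu^{-1}(z)-1=zR(-z)=\int_{(0,\infty)}\Big(\frac1{1-z/c}-1\Big)\rho(dc),
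\]
which is the form that defines free regularity in \cite[Section 4]{AHS13}.
\end{remark}

\begin{example}
(1) The laws \eqref{fp} have $l=(0)$, and the free generalized inverse Gaussian laws have $l=(0,1)$. In both cases $X^r\sim\UI$ for $|r|\ge1$, as was known from \cite{Has16} and \cite{MU18}, respectively.

(2) If $S$ is standard semicircular and $u>2$, then $S+u$ has a GPFP law with $l=(-1)$. Corollary \ref{neg} recovers the result of \cite{MU18} that $(S+u)^r\sim\UI$ for $r\le-1$.

(3) In \cite[Section 5]{MU18} there are GPFP laws with $l=(-1,0)$ and with $l=(0,2)$ which are not FID. So neither condition on $l$ can be dropped from Theorem \ref{main}. On the other hand, $X^r\sim\UI$ for every GPFP variable with $l=(0,2)$ and every $r\ge2$. This case lies outside \cite[Theorem 4.1]{MU18}.
\end{example}

\end{document}
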